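# Barycenters of Barycenters: Universal Approximation in the Barycentric Coding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barycentric coding model (BCM) uses the Wasserstein-2 barycenters of finitely many reference measures in the role of their convex hull. This paper asks what the model becomes when barycenters may be reused as references. On the line nothing changes. In every dimension $d\ge2$ we obtain three main results. First, there are $d+1$ measures whose iterated barycenters approximate *every* probability measure on $[0,1]^d$, with error $O(d^{-k/2})$ after $k$ rounds. In particular, the closed geodesic convex hull of three planar measures can contain all measures on a square. Second, $d$ references never suffice, and every finite dictionary has error at least $c(\pi d/2)^{-k/2}$. Third, $d+1$ smooth positive densities attain any prescribed accuracy, and for a generic triple of densities the iterated model is infinite-dimensional, although the BCM itself has dimension at most two.

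## 1 Introduction

Wasserstein barycenters are used to encode images and histograms by a few coefficients (Bonneel et al., 2016; Schmitz et al., 2018). Let $\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, with the Wasserstein metric $W_2$, and let $\Delta^p$ be the probability simplex in $\mathbb R^p$. A *barycenter* of reference measures $\{\mu_i\}_{i=1}^p$ with coordinates $\lambda\in\Delta^p$ is a minimizer of
$$\nu\mapsto\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i).$$
The *barycentric coding model* of Werenski et al. (2022) is the set $\mathrm{Bary}(\{\mu_i\}_{i=1}^p)$ of all these barycenters.

A convex combination of convex combinations is again a convex combination. Curvature breaks this rule for barycenters, and we ask how much is gained as a result. Define
$$\mathrm{Bary}^0\triangleq\{\mu_i\}_{i=1}^p,\qquad \mathrm{Bary}^{k+1}\triangleq\{\text{barycenters of finite families in }\mathrm{Bary}^k\},$$
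so that $\mathrm{Bary}^1$ is the BCM. When $d=1$, barycenters average quantile functions, and $\mathrm{Bary}^k=\mathrm{Bary}^1$ for all $k\ge1$. *How large can $\mathrm{Bary}^k$ become when $d\ge2$?*

**Main Contributions:**

(1) Theorem 1 gives a single dictionary of $d+1$ measures for which $\mathrm{Bary}^k$ approximates all of $\mathcal P([0,1]^d)$ within $Cd^{-k/2}$. Corollary 1 shows that repeated interpolation between pairs already gives universal approximation.

(2) Theorem 2 shows that the number $d+1$ is optimal, and that the base $d^{-1/2}$ cannot be improved by more than a factor $\sqrt{\pi/2}$. The depth needed for accuracy $\epsilon$ is therefore $\Theta(\log(1/\epsilon))$.

(3) Theorem 3 shows that the gain from depth persists for absolutely continuous references, and that infinite dimension is typical.

### 1.1 Related Work

Werenski et al. (2022) raise the question of the representational capacity of $\mathrm{Bary}^1$. The closest positive results concern the line and infinitely many generators. Kloeckner (2010, Proposition 3.4) shows that the convex hull of the two-atom measures is dense in $\mathcal P_2(\mathbb R)$. Werenski et al. (2024) show that barycenters of the continuum $\{a\delta_0+(1-a)\delta_1\}$ are dense in $\mathcal P([0,1])$, and that the natural planar analogue fails for the linearized model. We use the same decomposition of a quantile function into steps, but we must first generate the steps from finitely many measures. To our knowledge, the capacity of iterated barycenters of a finite dictionary has not been studied.

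Convex hulls of finite sets are known to be large in other curved spaces. In a generic Riemannian manifold, a connected convex set lies in a geodesic or has interior (Lytchak & Petrunin, 2021). In a Hadamard space, a finite set can have a noncompact closed convex hull (Goodwin, 2026). Those results perturb or construct the ambient metric, whereas ours is fixed. A related contrast between $d=1$ and $d\ge2$ is due to Cavagnari et al. (2023): for $d\geq 2$, continuous geodesically convex functionals are convex along all couplings.

Our proofs use three further known ideas. Measures on orthogonal lines are joined by many geodesics (Kloeckner, 2010). Deterministic couplings are dense among copulas (Mikusiński et al., 1992). The spherical averaging in Lemma 9 is classical (Kaufman & Rickert, 1966).

## 2 Universal Approximation by Iterated Barycenters

### 2.1 Barycentric Networks

Barycenters of singular measures need not be unique. We measure error in a way that does not let the upper bound profit from this.

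**Definition 1.** A *network* of depth $k$ is a finite rooted tree of height at most $k$. Each leaf carries a reference measure, and each internal node carries a probability vector indexed by its children. Choosing at each internal node a barycenter of its children produces an *output* at the root. The set of possible outputs of a network $N$ is $\mathrm{Out}(N)$.

With $\mu$ ranging over $\mathcal P([0,1]^d)$ and $N$ over networks of depth $k$, set
$$E_k^-\triangleq\sup_\mu\inf_N\inf_{\nu\in\mathrm{Out}(N)}W_2(\mu,\nu),\qquad E_k^+\triangleq\sup_\mu\inf_N\sup_{\nu\in\mathrm{Out}(N)}W_2(\mu,\nu).$$
Thus $E_k^-$ is the worst-case distance to $\mathrm{Bary}^k$. In $E_k^+\ge E_k^-$, an adversary resolves all ties.

### 2.2 A Universal Dictionary

Let $a=(e_2+\dots+e_d)/(4d)$ and $q(s)=s+(s-\tfrac12)_+$. For $s$ uniform on $[0,1]$, consider two broken lines and $d-1$ segments:
$$\Gamma_1=se_1+q(s)a,\qquad \Gamma_i=se_i\quad(2\le i\le d),\qquad \Gamma_{d+1}=se_1-q(s)a.\tag{1}$$

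**Theorem 1.** *Let $d\ge2$. There are $L,C>0$ and $b_1,\dots,b_{d+1}\in\mathbb R^d$ such that the references $\mu_i=\mathrm{Law}\big(b_i+L(\Gamma_i-\mathbb E\Gamma_i)\big)$ satisfy*
$$E_k^+\le Cd^{-k/2}\qquad\text{for all }k.$$

The proof is in Supplementary Material Section B.1 and rests on two effects. All couplings of measures on orthogonal lines are optimal, so an input of very small weight can dictate which one is used. Also, the barycenter of $d$ nearly orthogonal segments can be a segment that is shorter by almost $\sqrt d$. The first effect cuts a segment into two pieces of prescribed masses, and the second shrinks these pieces toward atoms.

**Corollary 1.** *Let $\mathcal C\subset\mathcal P_2(\mathbb R^d)$ be closed, and suppose it contains at least one geodesic between any two of its points. If $\mathcal C$ contains the $d+1$ measures of Theorem 1, then it contains $\mathcal P([0,1]^d)$.*

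The proof is in Section B.2.

## 3 Lower Bounds and Rates of Convergence

Let $\gamma_d\triangleq\mathbb E|\theta_1|$ for $\theta$ uniform on the unit sphere of $\mathbb R^d$. Then $\gamma_1=1$ and $\gamma_2=2/\pi$. Writing a standard Gaussian vector in polar coordinates gives $\gamma_d\ge\sqrt{2/(\pi d)}$.

**Theorem 2.** *For any $d\geq1$ and $\mu_1,\dots,\mu_p\in\mathcal P_2(\mathbb R^d)$, there is $c>0$ such that $E_k^-\ge c\gamma_d^k$ for all $k$. If $p\le d$, then $E_k^-\ge1/2$ for all $k$.*

The proof is in Section B.3. It places no limit on the number of children of a node, so width cannot substitute for depth. Up to additive terms independent of $\epsilon$, accuracy $\epsilon$ requires depth
$$\frac{2\log(1/\epsilon)}{\log(\pi d/2)}$$
for every finite dictionary, while depth $2\log(1/\epsilon)/\log d$ suffices for ours.

## 4 Applications to Absolutely Continuous References

Werenski et al. (2022) work with densities. In that case every network has a single output, and $E_k^-=E_k^+$. Let $\mathcal D$ be the complete metric space of probability densities with finite second moment, with distance $\int(1+|x|^2)|f-g|\,dx$. Dimension below means topological (covering) dimension.

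**Theorem 3.** *Let $d\ge2$.*

*(i) For each $k$ and all sufficiently small $\sigma>0$, the references of Theorem 1 convolved with $\mathcal N(0,\sigma^2I)$ satisfy $E_k^+\le2Cd^{-k/2}$.*

*(ii) For every dictionary in $\mathcal D^p$, the set $\mathrm{Bary}^1$ is homeomorphic to a subset of $\mathbb R^{p-1}$.*

*(iii) If $p\ge3$, then $\dim\mathrm{Bary}^k\to\infty$ for a residual set of dictionaries in $\mathcal D^p$.*

The proof is in Section B.4. In (i), $\sigma$ must depend on $k$, since barycenters preserve a common upper bound on densities (Agueh & Carlier, 2011, Section 7).

## 5 Conclusion

On the line, the BCM is a convex hull. In higher dimensions it can be a very small part of the hull: $d+1$ fixed measures generate every measure on a cube, at a rate exponential in the depth.

**Future Work and Open Questions:** We have located the best base of the exponential in $[\gamma_d,d^{-1/2}]$, which is about $[0.637,0.707]$ in the plane, but have not determined it. Our networks also use very small coordinates, and we do not bound their width. Quantitative control of both would be needed to study the analysis problem for deep models from samples.

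## References

Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43:904–924, 2011.

Bonneel, N., Peyré, G., and Cuturi, M. Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.*, 35(4), 2016.

Cavagnari, G., Savaré, G., and Sodini, G. E. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211, 2023.

Goodwin, A. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.

Hurewicz, W. and Wallman, H. *Dimension Theory*. Princeton University Press, 1941.

Kaufman, R. P. and Rickert, N. W. An inequality concerning measures. *Bull. Amer. Math. Soc.*, 72, 1966.

Kloeckner, B. A geometric study of Wasserstein spaces: Euclidean spaces. *Ann. Sc. Norm. Super. Pisa*, 9, 2010. arXiv:0804.3505.

Lytchak, A. and Petrunin, A. About every convex set in any generic Riemannian manifold. arXiv:2103.15189, 2021.

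Mikusiński, P., Sherwood, H., and Taylor, M. D. Shuffles of Min. *Stochastica*, 13, 1992.

Schmitz, M. A., et al. Wasserstein dictionary learning. *SIAM J. Imaging Sci.*, 11:643–678, 2018.

Werenski, M., Jiang, R., Tasissa, A., Aeron, S., and Murphy, J. M. Measure estimation in the barycentric coding model. *ICML*, 2022. arXiv:2201.12195.

Werenski, M., Mallery, B., Aeron, S., and Murphy, J. M. Linearized Wasserstein barycenters: synthesis, analysis, representational capacity, and applications. arXiv:2410.23602, 2024.

---

# Supplementary Material

## A Precise Statements of Technical Results

### A.1 Sums and Stability

A *sum* of $\rho_1,\dots,\rho_n$ is the law of $\sum_jX_j$ under a coupling with $X_j\sim\rho_j$ that maximizes $\mathbb E|\sum_jX_j|^2$. Write $t\cdot\rho$ for the image of $\rho$ under $x\mapsto tx$.

The barycenters with coordinates $\lambda$ are exactly the sums of the $\lambda_j\cdot\rho_j$. This is the multimarginal formulation of Agueh & Carlier (2011). It follows from the gluing lemma and the identity
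$$\sum_j\lambda_j|x_j-z|^2=\sum_j\lambda_j|x_j|^2-|\bar x|^2+|\bar x-z|^2,\qquad \bar x=\sum_j\lambda_jx_j.$$

We may therefore describe a network as a tree whose leaves carry measures $t\cdot\mu_i$ with $t\ge0$, and whose internal nodes take sums. Its *weight* $w\in\mathbb R_+^p$ records, for each $i$, the total of $t$ over the leaves using $\mu_i$. Definition 1 is the case $|w|_1=1$: discard subtrees of weight zero and rescale each node by the total weight below it. During the construction we allow any $w$. Sums commute with translations of the inputs, and every output has mean $\sum_iw_i\,\mathrm{mean}(\mu_i)$.

**Lemma 1.** *Fix a tree, and let the measures at its leaves converge in $W_2$. Then every sequence of outputs has a subsequence converging to an output for the limiting leaves.*

*Proof.* By induction it suffices to treat one node. The maximizing couplings are tight and have uniformly integrable second moments, so a subsequence converges in $W_2$. By gluing, $\max\|\sum_jX_j\|_{L^2}$ is 1-Lipschitz in each marginal. Hence the limit is a maximizer. ∎

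### A.2 Criteria for Unique Sums

We identify $X\in L^2([0,1];\mathbb R^d)$ with its law under Lebesgue measure. Call $X,Y$ *aligned* if the law of $(X,Y)$ is the only optimal coupling of their laws. In that case $X+Y$ is their only sum.

If $Y_1,\dots,Y_n$ are pairwise aligned and $Y_1$ is injective off a null set, then $\sum_jY_j$ is their only sum. Indeed, a maximizing coupling must be optimal for every pair, so its first component determines the others.

For a real function $F$ with atomless law, its *rank* is $\mathrm{rk}(F)(s)=|\{t:F(t)\le F(s)\}|$, which is uniformly distributed.

For $m\in(0,1]$, split $[0,1)$ into the blocks $[0,m)$ and $[m,1)$. Let $h(s)$ be the midpoint of the block containing $s$, and let $r(s)=s-h(s)$. Both $h+r$ and $h-r$ are uniformly distributed. In a fixed orthonormal frame, for vectors whose coordinates satisfy $v_i>0$ and $|u_i|\le v_i$, put
$$Z(v,u)\triangleq h(s)v+r(s)u.$$

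**Lemma 2.** *The following pairs are aligned.*

*(a) $X$ and $Y$, if $\langle X(s)-X(s'),Y(t)-Y(t')\rangle>0$ whenever $s>s'$ and $t>t'$.*

*(b) $X$ and $Q(\mathrm{rk}\langle X,g\rangle)g$, if $g$ is a unit vector, $\langle X,g\rangle$ is atomless and $Q\in L^2$ is nondecreasing.*

*(c) $Z(v,u)$ and $Z(v',u')$, for the same frame and the same $m$, if $\langle u,u'\rangle>0$.*

*Proof.* Part (b) is uniqueness of the monotone coupling on the line.

For (a) and (c), write an optimal coupling as $(X(S),Y(T))$ with $S,T$ uniform. Its support is monotone, so an independent copy $(S',T')$ satisfies
$$\langle X(S)-X(S'),Y(T)-Y(T')\rangle\ge0\quad\text{a.s.}\tag{2}$$
In case (a) this gives $(S-S')(T-T')\ge0$ a.s., and hence $S=T$.

In case (c), the $i$th coordinate of $Z(v,u)$ is a.e. below $mv_i$ on the first block and above $mv_i$ on the second. The events $S<m<T$ and $T<m<S$ have equal probability, and if it were positive then (2) would fail. So $S$ and $T$ lie in the same block. Within a block, (2) reads $\langle u,u'\rangle(S-S')(T-T')\ge0$, and again $S=T$. ∎

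Call $X$ *narrow along $g$* if every increment $X(s)-X(s')$ with $s>s'$ is nonzero and makes an angle less than $\pi/4$ with $g$. Functions narrow along the same vector are injective and, by (a), pairwise aligned.

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

Until the final step we use the references $\Gamma_i$ of (1) and work modulo translations, identifying each measure with its centered version. In particular, the segments $sv$ and $-sv$ are the same measure.

Call $X$ *$k$-reachable with weight $w$* if there are networks $N_n$ of depth $k$ whose weights tend to $w$ and for which
$$\sup_{\nu\in\mathrm{Out}(N_n)}W_2(\nu,X)\to0.$$
We use two rules throughout.

- For fixed $k$, the set of reachable pairs $(X,w)$ is closed and invariant under multiplication by $t\ge0$. Thus taking limits costs no depth.
- If finitely many $k$-reachable measures have a unique sum, that sum is $(k+1)$-reachable, and the weights add. This follows from Lemma 1.

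We say *shallow* for $k$-reachable with $k$ bounded in terms of $d$ alone.

**Lemma 3 (Guides).** *Let $g_1,\dots,g_d$ be an orthonormal frame. Suppose $G$ is $k$-reachable and each $\langle G,g_i\rangle$ is atomless. Suppose $Q_i$ is nondecreasing and $Q_ig_i$ is $k$-reachable with weight $w^i$. Then*
$$\sum_iQ_i(\mathrm{rk}\langle G,g_i\rangle)\,g_i$$
*is $(k+d)$-reachable with weight $\sum_iw^i$.*

*Proof.* Start from $\delta G$ with $\delta>0$, and add the $d$ terms one at a time by Lemma 2(b). Each addition leaves the other coordinates unchanged. Let $\delta\to0$. ∎

**Lemma 4 (Segments).** *Every segment $sv$ is shallow with weight*
$$\omega(v)\triangleq\big(|v_1|/2,\,|v_2|,\dots,|v_d|,\,|v_1|/2\big).$$

*Proof.* The curves $\Gamma_1$ and $\Gamma_{d+1}$ are narrow along $e_1$. So their convex combinations $se_1+\delta qa$, $|\delta|\le1$, are shallow. Taking $\delta=0$ gives $se_1$ with weight $\omega(e_1)$.

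For $\delta\ne0$ and $i\ge2$, the $i$th coordinate of $se_1+\delta qa$ has rank $s$ or $1-s$, according to the sign of $\delta$. Add $\frac12\Gamma_i$ by Lemma 2(b) and let $\delta\to0$ from either side. This shows that $s(e_1\pm\frac12e_i)$ is shallow.

These segments are narrow along $e_1$. Summing one for each $i\ge2$ gives a shallow segment $G$ whose direction has positive first coordinate and any prescribed signs in the others. We may assume $v_1\ge0$ and choose these signs to match $v$. Apply Lemma 3 with $Q_i(s)=|v_i|s$. ∎

**Lemma 5 (Copulas).** *Let $g_1,\dots,g_d$ be an orthonormal frame and let $\ell_i>0$. Any measure whose marginal along each $g_i$ is uniform on an interval of length $\ell_i$ is shallow with weight $\sum_i\ell_i\omega(g_i)$.*

*Proof.* By taking limits, and changing the sign of $g_1$ if needed, we may assume that $t\triangleq\langle g_1,e_1\rangle/2>0$ and $\langle g_i,a\rangle\ne0$ for all $i$.

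For $\theta\in(0,1)$ let $q_\theta=q-(1+\theta)s$. This function has slope $-\theta$ on $[0,\frac12]$ and slope $1-\theta$ on $[\frac12,1]$. For small $|\delta|$, the shallow curves
$$tse_1+\delta qa\qquad\text{and}\qquad s\big(g_1-te_1-\delta(1+\theta)a\big)$$
are aligned by Lemma 2(a), because $\langle te_1,g_1-te_1\rangle=t^2>0$. Their sum is $sg_1+\delta q_\theta a$. Add a segment along $g_i$ by Lemma 2(b) and let $\delta\to0$ from either side. With $R_\theta=\mathrm{rk}(q_\theta)$, we find that
$$sg_1+\tau R_\theta g_i\quad\text{is shallow for all }\tau\in\mathbb R,\ i\ge2.\tag{3}$$
By Lemma 4, this also holds with $s$ in place of $R_\theta$.

For $\theta\le\frac12$, put $c=1/(2-2\theta)$. The function $R_\theta$ is continuous, with slopes $-1/(1-\theta)$, $1/\theta$ and $1$ on $[0,\frac12]$, $[\frac12,c]$ and $[c,1]$ respectively. Also $R_{1-\theta}(s)=R_\theta(1-s)$. So $R_{1/2}$ has a single kink at $\frac12$, and every other $R_\theta$ has one further kink, which can be placed anywhere else in $(0,1)$. Hence $1$, $s$ and the $R_\theta$ span the continuous piecewise affine functions.

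Let $F_2,\dots,F_d$ be continuous and piecewise affine, with no flat pieces. Expand them in this spanning set. The curves in (3) are narrow along $g_1$ for small $|\tau|$. A single sum therefore shows that $nsg_1+\delta\sum_{i\ge2}F_ig_i$ is shallow for some $n,\delta>0$. Using this curve as the guide in Lemma 3, we see that
$$\ell_1sg_1+\sum_{i\ge2}\ell_i\,\mathrm{rk}(F_i)\,g_i\tag{4}$$
is shallow with the stated weight.

Finally, any law on $[0,1]^d$ with uniform marginals is a limit of laws of such $(s,F_2,\dots,F_d)$. To see this, divide $[0,1]$ into short intervals. On each, choose a measurable function whose law is the conditional law of the last $d-1$ coordinates. Then approximate in $L^2$. Along such a sequence,
$$\|F_i-\mathrm{rk}(F_i)\|_{L^2}=W_2\big(\mathrm{Law}(F_i),\mathrm{Unif}[0,1]\big)\to0.$$
So the measures (4) are dense among those in the statement. ∎

In the next two lemmas, fix a frame $g_1,\dots,g_d$ and $m\in(0,1]$, and write $\mathbf 1=\sum_ig_i$.

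**Lemma 6 (Two blocks).** *For every unit vector $u$, the measure $Z(\mathbf 1,u)$ is shallow with weight $\sum_i\omega(g_i)$.*

*Proof.* If $|u_i|=v_i$ for all $i$, then $Z(v,u)$ has uniform marginals. By Lemma 5 it is shallow with weight $\sum_iv_i\omega(g_i)$. For fixed $v$, Lemma 2(c) shows that once two vectors $u,u'$ with $\langle u,u'\rangle>0$ are reached, one more layer reaches the segment between them, with the same weight.

*The boundary of the cube.* Take $v=\mathbf 1+\delta g_j$ with $\delta>0$, and fix $u_j=\pm(1+\delta)$. Release the other coordinates from $\{\pm1\}$ to $[-1,1]$ one at a time. Each step interpolates between two vectors that differ only in one coordinate, where they equal $\pm1$. Their inner product is at least $(1+\delta)^2-1>0$. Letting $\delta\to0$, we reach $Z(\mathbf 1,u)$ for every $u\in\partial[-1,1]^d$.

*Moving inward.* Suppose we have reached the closed set
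$$K_R=\partial[-1,1]^d\cup\{u\in[-1,1]^d:|u|^2\ge R\}.$$
This holds for $R=d$. Let $u\notin K_R$ lie in the cube, with $|u|^2\ge2R/3$. Since $d\geq 2$, there is a unit vector $e\perp u$. Moving from $u$ in the directions $\pm e$, we first meet $K_R$ at points $u+te$ and $u-t'e$ with $0<t,t'\le\sqrt{R/3}$. Their inner product is $|u|^2-tt'\ge R/3$.

So one more layer reaches $K_{2R/3}$. After $O(\log d)$ layers we have $R\le1$, and then $K_R$ contains the unit sphere. ∎

**Lemma 7 (Contraction).** *Let $0<\ell\le1$. If $Z(\mathbf 1,u)$ is $k$-reachable with weight $w$ for all $|u|=\ell$, then it is $(k+1)$-reachable with weight $w$ for all $|u|=\ell/\sqrt d$.*

*Proof.* Given $|u|=\ell/\sqrt d$, choose an orthonormal basis $f_1,\dots,f_d$ with $u=\frac\ell d\sum_jf_j$. For $\delta>0$, let $u^j$ be the vector of length $\ell$ in the direction $f_j+\delta\sum_if_i$. These vectors have pairwise positive inner products. By Lemma 2(c), the only sum of the measures $\frac1dZ(\mathbf 1,u^j)$ is $Z(\mathbf 1,\frac1d\sum_ju^j)$. Let $\delta\to0$. ∎

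The weight of a network determines the mean of its output. The next lemma lets us adjust the weight while barely changing the centered output.

**Lemma 8 (Padding).** *There are $k_0=k_0(d)$ and a nonempty open set $O\subset(0,\infty)^{d+1}$ with the following property. For all $w\in O$ and $k\geq0$, some segment of length at most $d^{-k/2}$ is $(k+k_0)$-reachable with weight $w$.*

*Proof.* The vectors $z^i=\omega(e_i)$, $i\le d$, span the hyperplane $\{w_1=w_{d+1}\}$. The curve $Y=se_1-\frac12|s-\frac12|a$ has uniform marginals, so by Lemma 5 it is shallow with weight in this hyperplane. It is narrow along $e_1$, and
$$\Gamma_1+Y=s(2e_1+\tfrac32a)+\text{constant}.$$
This segment is therefore shallow with a weight $z^{d+1}$ outside the hyperplane. We now have shallow segments $sv^1,\dots,sv^{d+1}$ with linearly independent weights $z^1,\dots,z^{d+1}$. Put
$$O=\Big\{\sum_{i\le d}z^i+\sum_{j\le d+1}t_jz^j:\ t_j>0,\ \sum_jt_j|v^j|<0.05\Big\}.$$

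Fix $w\in O$. Lemma 6, with $m=1$ and the standard frame, gives every unit segment $su$ with weight $\sum_{i\le d}z^i$. Add the segments $t_jsv^j$ one at a time. By Lemma 2(a), each addition adds $\pm t_jv^j$ to the current direction vector, provided the two are not orthogonal. This excludes only those $u$ in finitely many affine hyperplanes. So for a dense set of unit vectors $u$, some segment $su'$ with $|u'-u|<0.05$ is shallow with weight $w$.

Fix a unit vector $e$, and keep only those $u$ in the cap $\langle u,e\rangle\ge0.8$. The corresponding segments $su'$ are narrow along $e$. The convex hull of the cap contains the ball of radius $0.1$ about $0.9e$, so
$$\sup_{u'}\langle u',\xi\rangle\ge\langle0.9e,\xi\rangle+0.05\qquad\text{for every unit vector }\xi.$$
By separation, $0.9e$ is a finite convex combination of the $u'$. Thus every segment of length $0.9$ is shallow with weight $w$. Apply Lemma 7 $k$ times with $m=1$. ∎

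*Proof of Theorem 1.* By density it suffices to treat a finitely supported $\mu\in\mathcal P([0,1]^d)$. Put $\eta=d^{-(k+1)/2}$. All implicit constants depend only on $d$.

*Approximate steps.* Fix $i$ and $m\in(0,1)$, and choose a frame with $\mathbf 1=\sqrt d\,e_i$. By Lemmas 6 and 7, $Z(\mathbf 1,d^{-k/2}e_i)$ is $(k+O(1))$-reachable. Multiply by $2/\sqrt d$ and use $2h=m+1_{[m,1)}$. This shows that $H_me_i$ is $(k+O(1))$-reachable with total weight at most $2d$, where
$$H_m\triangleq1_{[m,1)}+2\eta r.$$
The function $H_m$ is strictly increasing, and $|H_m-1_{[m,1)}|\le\eta$.

*The target up to translation.* The quantile function of the $i$th marginal of $\mu$ is a.e. a finite sum
$$Q_i=c_0+\sum_{j\ge1}c_j1_{[m_j,1)},\qquad c_j>0\ \ (j\geq 1),\qquad\sum_{j\ge1}c_j\le1.$$
Let $\tilde Q_i=c_0+\sum_jc_jH_{m_j}$, so that $|\tilde Q_i-Q_i|\le\eta$. By Lemma 2(a), one more layer reaches $\tilde Q_ie_i$.

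By Sklar's theorem, $\mu$ is the law of $(Q_i(V_i))_i$ for some $V$ with uniform marginals. By Lemma 5, $V$ is shallow. Lemma 3 with guide $V$ shows that $\tilde\mu=\mathrm{Law}\,(\tilde Q_i(V_i))_i$ is $(k+O(1))$-reachable with a weight $w$, where
$$|w|_1\le2d^2,\qquad W_2(\mu,\tilde\mu)\le\sqrt d\,\eta=d^{-k/2}.$$

*The mean.* Rescale $O$ so that it contains a point $\lambda^*\in\Delta^{d+1}$. This changes the lengths in Lemma 8 by a constant factor. Choose $\kappa>0$ such that $O$ contains the closed $\ell^1$-ball of radius $2\kappa$ about $\lambda^*$, and set $L=2d^2/\kappa$.

Choose a simplex with vertices $b_i$ satisfying $\sum_i\lambda_i^*b_i=0$. Dilate it until every point of $[0,1]^d$ has barycentric coordinates within $\kappa$ of $\lambda^*$ in $\ell^1$. These choices depend on neither $\mu$ nor $k$.

Let $\lambda$ be the barycentric coordinates of $\mathrm{mean}(\mu)$. Then $\lambda-w/L\in O$. Join two networks at a new root: one approximating $L^{-1}\cdot\tilde\mu$ with weight near $w/L$, and one from Lemma 8 with weight near $\lambda-w/L$. Whichever coupling the root uses, every output is within $O(d^{-k/2})+o(1)$ of $L^{-1}\cdot\tilde\mu$. Here $o(1)$ refers to the approximating sequences. The weights tend to $\lambda$, so we may normalize them to have total one.

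Now replace each $\Gamma_i$ by $\mu_i$. Centered outputs are multiplied by $L$, and their means tend to $\sum_i\lambda_ib_i=\mathrm{mean}(\mu)$. Hence $E^+_{k+O(1)}=O(d^{-k/2})$. Enlarging $C$ absorbs the shift in depth and the finitely many small values of $k$. ∎

### B.2 Proof of Corollary 1

In Section B.1, sums of more than two terms occur in two situations. Either the terms are narrow along a common vector, or they have the form $Z(v,u^j)$ with pairwise positive $\langle u^i,u^j\rangle$. In both situations each partial sum is aligned with the next term, so the terms can be added two at a time.

The argument therefore remains valid if "reachable" refers to binary networks of unrestricted depth. Every $\mu\in\mathcal P([0,1]^d)$ is thus approximated arbitrarily well by all outputs of some binary network.

The point at time $t$ on a geodesic is a barycenter of its endpoints with coordinates $(1-t,t)$. By induction, every binary network has at least one output in $\mathcal C$. Since $\mathcal C$ is closed, $\mu\in\mathcal C$. ∎

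### B.3 Proof of Theorem 2

**Lemma 9.** *Let $(X_j)_j$ be a coupling that defines a sum $X=\sum_jX_j$, and let primes denote an independent copy. Then*
$$\gamma_d\sum_j|X_j-X_j'|\le|X-X'|\quad\text{a.s.}$$

*Proof.* For each index set $J$, the pair $(\sum_{j\in J}X_j,\sum_{j\notin J}X_j)$ is optimally coupled. Otherwise regluing the two groups would increase $\mathbb E|X|^2$. Put $D_j=X_j-X_j'$. Monotonicity gives
$$\Big\langle\sum_{j\in J}D_j,\sum_{j\notin J}D_j\Big\rangle\ge0\quad\text{a.s.}$$
Equivalently, $|\sum_j\pm D_j|\le|X-X'|$ for every choice of signs. For a unit vector $\theta$, choosing the signs of $\langle D_j,\theta\rangle$ gives $\sum_j|\langle D_j,\theta\rangle|\le|X-X'|$. Average over $\theta$. ∎

*Proof of Theorem 2.* Choose $m\in(0,\frac12)$ that is not the mass of an atom of any reference, and let $\mu=(1-m)\delta_0+m\delta_{e_1}$. Let $\nu\in\mathrm{Bary}^k$ and $\epsilon=W_2(\mu,\nu)$.

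Glue the couplings along a network that produces $\nu$. This gives $X=\sum_lt_lY_l\sim\nu$, where $l$ runs over the leaves and each $Y_l$ has the law of a reference. Also glue in a Bernoulli$(m)$ variable $B$ with $\mathbb E|X-Be_1|\le\epsilon$. Applying Lemma 9 at every node gives
$$\gamma_d^k\sum_lt_l|Y_l-Y_l'|\le|X-X'|\quad\text{a.s.}\tag{5}$$

Define $\Phi(Y)=\mathbb E\big[|Y-Y'|\,1_{\{B=B'\}}\big]$. The triangle inequality gives $\Phi(X)\le2\epsilon$. Jensen's inequality gives
$$\Phi(Y)\ge m\,\mathbb E\big|Y-\mathbb E[Y\mid B]\big|\ge m\,\mathrm{dist}_{W_1}\big(\mathrm{Law}(Y),\mathcal T_m\big),$$
where $\mathcal T_m=\{(1-m)\delta_x+m\delta_y:x,y\in\mathbb R^d\}$.

The set $\mathcal T_m$ is closed in $W_1$, and the only references it can contain are Dirac masses. So there is $c_1>0$, depending only on $m$ and the dictionary, with $\Phi(Y_l)\ge c_1\mathbb E|Y_l-Y_l'|$ for every leaf. For a Dirac mass both sides vanish. By (5),
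$$2\epsilon\ge c_1\gamma_d^k\sum_lt_l\,\mathbb E|Y_l-Y_l'|\ge c_1\gamma_d^k\,\mathbb E|X-X'|\ge c_1\gamma_d^k\big(2m(1-m)-2\epsilon\big).$$
Hence $\epsilon\ge c_1m(1-m)\gamma_d^k/(1+c_1)$.

If $p\le d$, the means of all outputs lie in one affine hyperplane. The cube contains a ball of radius $\frac12$, and hence a point $x$ at distance at least $\frac12$ from this hyperplane. Then $W_2(\delta_x,\nu)\ge\frac12$ for every output $\nu$. ∎

### B.4 Proof of Theorem 3

The barycenter of absolutely continuous measures is unique (Agueh & Carlier, 2011, Proposition 3.5). It is also absolutely continuous, since by Lemma 9 each input of positive weight is a Lipschitz image of it. So for references in $\mathcal D$ each network has one output. Convergence in $\mathcal D$ implies convergence in $W_2$. By Lemma 1, the output is therefore jointly continuous in the references and the leaf weights.

*(i)* Take a sufficiently fine finite net of the compact space $\mathcal P([0,1]^d)$. For each of its points, Theorem 1 supplies a network of depth $k$ whose outputs all lie within $\frac32Cd^{-k/2}$ of that point. Apply Lemma 1 to these finitely many networks as $\sigma\to0$.

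*(ii)* Write $\nu_\lambda$ for the barycenter with coordinates $\lambda$. The set $\mathrm{Bary}^1$ is compact, so it suffices to show that the continuous map
$$\nu\mapsto\big(W_2^2(\nu,\mu_i)-W_2^2(\nu,\mu_p)\big)_{i<p}$$
is injective on it. If $\nu_\lambda$ and $\nu_{\lambda'}$ have the same image, then $t=W_2^2(\nu_\lambda,\mu_i)-W_2^2(\nu_{\lambda'},\mu_i)$ does not depend on $i$. Optimality of $\nu_\lambda$ gives $t\le0$, and optimality of $\nu_{\lambda'}$ gives $t\ge0$. So both measures are barycenters for $\lambda$, and they coincide.

*(iii)* Fix $n$. By Lebesgue's covering theorem (Hurewicz & Wallman, 1941), there is $\epsilon_n>0$ such that a continuous map $f$ from $\Delta^{n+1}$ to a metric space has image of dimension at least $n$, provided that
$$f(\lambda)\ne f(\lambda')\quad\text{whenever }|\lambda-\lambda'|\ge\epsilon_n.\tag{6}$$
Given measures $\rho_0,\dots,\rho_n$, let $f(\lambda)$ be obtained by summing $\lambda_0\cdot\rho_0,\dots,\lambda_n\cdot\rho_n$ two at a time, in this order. Call a dictionary *$n$-good* if (6) holds for some outputs $\rho_j$ of binary networks. An $n$-good dictionary has $\dim\mathrm{Bary}^k\ge n$ for large $k$. By continuity and compactness, the $n$-good dictionaries form an open set. By Baire's theorem it remains to prove that they are dense.

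We first construct one. Choose $n+1$ measures on the segment $[0,1]e_1$ with affinely independent quantile functions. For these measures all sums are unique and add quantile functions, so $f$ is injective. By Lemma 1 and compactness, (6) holds for all absolutely continuous $\rho_j$ sufficiently close to them.

Section B.2, applied in the plane spanned by $e_1,e_2$, approximates these $n+1$ measures by binary networks over three references. Convolve the references with the uniform measure on a small ball of $\mathbb R^d$, and repeat one of them if $p>3$. By Lemma 1 this gives a compactly supported $n$-good dictionary $(\alpha_i)\in\mathcal D^p$.

Now let $(\beta_i)\in\mathcal D^p$ be compactly supported. Such dictionaries are dense. Let the ball $B_R$ about the origin contain all supports of both dictionaries. Fix $z$ with $|z|=10R$, and for $\tau\in(0,1)$ form the mixtures
$$\mu_i=(1-\tau)\beta_i+\tau\,\alpha_i(\cdot-z).$$
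Any two vectors pointing from $B_R$ to $z+B_R$ have positive inner product. By monotonicity, an optimal coupling of two measures with masses $1-\tau$ and $\tau$ in these balls moves no mass between them. Its restriction to each ball is optimal.

By induction, the output of any binary network over $(\mu_i)$ is the same mixture of its output over $(\beta_i)$ and its translated output over $(\alpha_i)$. Restricting to $z+B_R$ shows that $(\mu_i)$ inherits (6) from $(\alpha_i)$. Finally, $(\mu_i)\to(\beta_i)$ in $\mathcal D^p$ as $\tau\to0$. ∎
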